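\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\syn}{\mathrm{syn}}
\newcommand{\ion}{\mathrm{ion}}
\newcommand{\leak}{\mathrm{leak}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\title{\LARGE\bf A speed limit for distributed estimation of sign-definite currents in biophysical neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributed adaptive observer of Burghi, O'Leary and Sepulchre estimates $m$ conductances of a neuron with $O(m)$ states instead of $O(m^2)$. We determine what this saving costs in speed. Suppose that the estimated currents stay away from zero and that the output injection gain is at least as large as the filter gains. Then, for arbitrary nonnegative time-varying learning rates that do not depend on the estimates, the convergence rate is at most $\bar f/(m-1)$, where $\bar f$ is the mean speed of the regressor in the Funk metric. For every sufficiently smooth, persistently exciting trajectory, this bound is the exact supremum over learning rates designed for that trajectory. For $m$ synapses of one type, with decay rate $b$, slope factor $\kappa$ and voltage slew rate at most $S$, the supremum of the rate of the original observer over inputs and such gains is exactly $\min\{b,S/(\kappa(m-1))\}$. The centralized observer has no such limit.
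\end{abstract}

\section{Introduction}

Closed-loop experiments on neural circuits need conductance estimates that keep up with the circuit. A neuron may receive thousands of synapses, so it matters how both the size of an estimator and its convergence time grow with the number $m$ of conductances.

The adaptive observer of \cite{BS}, which builds on \cite{ZC}, implements Recursive Least Squares (RLS). Under persistent excitation (PE), its rate is set by the forgetting factor whatever the value of $m$, but it propagates an $m\times m$ matrix. Burghi, O'Leary and Sepulchre \cite{BOS} proposed to keep only the diagonal of that matrix, in the spirit of \cite{VSP}. Each membrane current then has its own scalar learning rate. They proved exponential convergence under a strengthened PE condition, and the design was later used to gain robustness to model mismatch \cite{SBS}. These works leave open how fast the distributed observer can be, and whether better inputs, gains or rules for the learning rates can recover the speed of RLS.

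Existing limits on adaptation speed answer different questions. For gradient flows in a fixed metric, a high gain can slow convergence \cite{SM}, and the rate for the \emph{worst} regressor in a PE class is known up to dimension-dependent factors \cite{Br,CMP}. For random inputs, learning is slowed by the input dimension \cite{WXS} and by uncentered inputs \cite{LKS}. None of these results excludes fast convergence for a favourable trajectory with suitably varying learning rates.

In this paper, we compute the \emph{best} rate on each trajectory. We use a feature of conductance-based models: a current keeps its sign as long as the voltage does not cross its Nernst potential. Under that condition, and an ordering of the gains that both simulated designs of \cite{BOS} satisfy, no rule that sets the learning rates from the measurements can converge faster than $\bar f/(m-1)$. Here $\bar f$ is an explicit functional of the regressor. For smooth PE trajectories, a matching construction shows that this value is exact. For synapses driven by voltages of bounded slew rate, $\bar f$ is bounded independently of $m$, so the convergence time grows at least linearly with $m$. We also construct inputs on which the unmodified observer of \cite{BOS} comes arbitrarily close to the resulting bound.

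Several tools are borrowed. The bound uses compound matrices \cite{Mu} and the positivity of the $(m-1)$th compound of a competitive system, see \cite{WM}. The construction equalizes Lyapunov exponents by rotations, an idea used in other settings in \cite{BV,CDI}, and relies on the geometric mean decomposition \cite{JHL}.

Section~\ref{sec:background} recalls the observer and fixes the assumptions. Section~\ref{sec:limit} states the speed limit and its converse. Section~\ref{sec:bio} specializes them to biophysical networks, and Section~\ref{sec:discussion} discusses their scope. Proofs are collected in the Appendix.

\textit{Notation:} Inequalities between vectors hold entrywise, $\|\cdot\|$ is the Euclidean or spectral norm, and $\succeq$ is the semidefinite order. A signal $\Phi$ is PE if $\int_t^{t+T}\Phi\Phi^\T d\tau\succeq\delta I$ for some $T,\delta>0$ and all $t$. A matrix is Metzler if its off-diagonal entries are nonnegative. A linear system with a time-varying Metzler matrix and nonnegative forcing preserves the nonnegative orthant.

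\section{Background}\label{sec:background}

In the fully distributed observer of \cite[Example 2]{BOS}, each parameter enters the voltage equation of one neuron, and the estimation errors of different neurons decouple. It therefore suffices to study one neuron,
\begin{equation}\label{eq:system}
\dot v=\Phi^\T(v,w,u)\theta+a(v,w,u),\qquad \dot w=g(v,w,u).
\end{equation}
The voltage $v\in\R$ is measured, $w$ collects the gating variables, and $u$ collects the applied current and the measured presynaptic voltages. The functions are continuously differentiable, and $\theta\in\R^m$ is constant, with $m\ge2$.

We call \emph{diagonal observer} any system of the form
\begin{subequations}\label{eq:observer}
\begin{align}
\dot{\hat v}&=\Phi^\T(v,\hat w,u)\hat\theta+a(v,\hat w,u)\nonumber\\
&\qquad+\Big(\gamma_0+\sum_{j=1}^m\gamma_jP_j\Psi_j^2\Big)(v-\hat v),\\
\dot{\hat w}&=g(v,\hat w,u),\\
\dot{\hat\theta}_j&=\gamma_jP_j\Psi_j(v-\hat v),\\
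\dot\Psi_j&=-\gamma_j\Psi_j+\Phi_j(v,\hat w,u),\qquad\Psi_j(0)=0,
\end{align}
\end{subequations}
with constant gains $\gamma_0,\dots,\gamma_m>0$ and piecewise continuous scalar \emph{learning rates} $P_j(t)\ge0$. The learning rates may depend on the entire record of $v$ and $u$, including its future, but not on $\hat v$ or $\hat\theta$. The observer of \cite{BOS} is the special case
\begin{equation}\label{eq:LS}
\dot P_j=\alpha_jP_j-\alpha_jP_j^2\Psi_j^2,\qquad P_j(0)>0,
\end{equation}
with $\alpha_j>0$. We refer to it as the \emph{least-squares} diagonal observer.

To isolate the speed of parameter estimation, we take $\hat w(0)=w(0)$ throughout, so that $\hat w\equiv w$. An upper bound on the rate for this initialization also bounds any rate that holds for all initializations. We write $\Phi(t)$ for the regressor along the trajectory. With $e=v-\hat v$, $x=\theta-\hat\theta$ and $L_j=\gamma_jP_j\Psi_j$, the errors obey
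\begin{equation}\label{eq:error}
\dot e=\Phi^\T x-(\gamma_0+L^\T\Psi)e,\qquad \dot x=-Le.
\end{equation}
The \emph{convergence rate} is
\[
\lambda:=\inf_{e(0),\,x(0)}\ \liminf_{t\to\infty}\Big(-\frac1t\log\|\col(e(t),x(t))\|\Big).
\]

\begin{assum}\label{as:sign}
The regressor is continuously differentiable, $\Phi$ and $\dot\Phi$ are bounded, and $\inf_{t\ge0}|\Phi_j(t)|>0$ for every $j$.
\end{assum}

\begin{assum}\label{as:gain}
The gains satisfy $\gamma_0\ge\gamma_j$ for $j=1,\dots,m$.
\end{assum}

Changing the signs of some parameters, we may suppose that $\Phi>0$. Then $\Psi\ge0$ and $L\ge0$. Assumption~\ref{as:gain} holds for both gain sets simulated in \cite{BOS}, and for the tuning recommended in \cite[Remark 4]{BOS}.

When $\gamma_0=\dots=\gamma_m=\gamma$, the variable $z=e-\Psi^\T x$ turns \eqref{eq:error} into
\begin{equation}\label{eq:equal}
\dot z=-\gamma z,\qquad\dot x=-L\Psi^\T x-Lz.
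\end{equation}
The centralized observer of \cite{BS}, in the form recalled in \cite{BOS}, also obeys \eqref{eq:equal}. It has $L=\gamma P\Psi$, where $P$ is a full matrix, $\dot P=\alpha P-\alpha P\Psi\Psi^\T P$ and $\gamma>\alpha$. For $z=0$, the function $V=x^\T P^{-1}x$ satisfies $\dot V\le-\alpha V$. Hence, if $\Psi$ is PE, the centralized rate is at least $\alpha/2$ for every $m$ and every choice of $\alpha$.

\section{The speed limit}\label{sec:limit}

Let $n=\Phi/\|\Phi\|$ be the direction of the regressor, and define
\begin{equation}\label{eq:f}
\begin{gathered}
f=\max_j\frac{\dot n_j}{n_j},\qquad F(t)=\int_0^tf\,d\tau,\\
\bar f=\liminf_{t\to\infty}\frac{F(t)}t.
\end{gathered}
\end{equation}
We have $f\ge0$, since $\sum_jn_j\dot n_j=0$. The number $F(t)$ is the length of the curve $n$ for the asymmetric distance $\log\max_j(p'_j/p_j)$ from $p$ to $p'$. Up to the order of its arguments, this is the Funk metric of the positive orthant \cite{PT}. Because $\log\|\Phi\|$ is bounded,
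\begin{equation}\label{eq:fbar}
\bar f=\liminf_{t\to\infty}\frac1t\int_0^t\max_j\frac{\dot\Phi_j}{\Phi_j}\,d\tau.
\end{equation}
Thus $\bar f$ is unaffected by the units of the parameters and by any factor common to all the regressors.

The role of $f$ can be seen at high gain. The error is then confined to the hyperplane $n^\T x=0$, and it changes only because this hyperplane moves. If $\hat\theta_j$ alone is adapted, volumes in the hyperplane shrink at the rate $\dot n_j/n_j$. Nonnegative learning rates produce convex combinations of these rates, and the contraction must be shared among $m-1$ directions. Our first result shows that neither finite gains nor the filters can do better.

\begin{thm}\label{thm:limit}
Consider any diagonal observer under Assumptions~\ref{as:sign} and~\ref{as:gain}. For $e(0)=0$, write $x(t)=X(t)x(0)$, and let $\sigma_1(t)\ge\dots\ge\sigma_m(t)$ be the singular values of $X(t)$. Then
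\begin{equation}\label{eq:volume}
\sigma_1(t)\cdots\sigma_{m-1}(t)\ge e^{-F(t)}\qquad\text{for all }t\ge0.
\end{equation}
Consequently,
\begin{equation}\label{eq:limit}
\lambda\le\frac{\bar f}{m-1}.
\end{equation}
Moreover, if $e(0)=0$ and $\hat\theta(0)$ is random with $\mathbb E\,x(0)x(0)^\T$ proportional to $I$, then for all $t\ge0$
\begin{equation}\label{eq:mse}
\mathbb E\|x(t)\|^2\ge\Big(1-\frac1m\Big)e^{-2F(t)/(m-1)}\,\mathbb E\|x(0)\|^2.
\end{equation}
\end{thm}

\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

These bounds contain no gain and no excitation constant. By \eqref{eq:mse}, they concern typical initial errors, and they hold from the start of the experiment.

\begin{rmk}\label{rmk:gain}
Let the \emph{dynamic range} of the regressor be
\[
\varrho=\max_j\frac{\sup_t|\Phi_j(t)|}{\inf_t|\Phi_j(t)|}.
\]
For the least-squares diagonal observer, \eqref{eq:limit} holds without Assumption~\ref{as:gain} if
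\[
\sum_{j=1}^m\gamma_j>2\varrho^2(1+\varrho)\max_{j\ge1}\gamma_j.
\]
For fixed $\varrho$ and comparable $\gamma_1,\dots,\gamma_m$, this is automatic when $m$ is large. The proof is at the end of Appendix~\ref{app:limit}.
\end{rmk}

Theorem~\ref{thm:limit} controls only a volume, so one might expect most trajectories to have directions that are much slower than \eqref{eq:limit} suggests. The next result shows that the learning rates can always spread the contraction evenly.

\begin{thm}\label{thm:exact}
Let Assumption~\ref{as:sign} hold, let $\dot\Phi$ be uniformly continuous, and let $\Phi$ be PE. Then
\[
\sup\lambda=\frac{\bar f}{m-1},
\]
where the supremum is over all diagonal observers that satisfy Assumption~\ref{as:gain}. It is approached with $\gamma_0=\dots=\gamma_m$ and bounded positive learning rates, designed with advance knowledge of $\Phi(t)$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:exact}.
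\end{proof}

\begin{ex}
Let $m=2$, and let $\Phi$ be $T$-periodic. Suppose that the ratio $\Phi_1/\Phi_2$ rises once from $r_{\min}$ to $r_{\max}>r_{\min}>0$ and falls back once in each period. By \eqref{eq:fbar}, $\bar f$ is half the mean of $|\frac d{dt}\log(\Phi_1/\Phi_2)|$. The optimal rate is therefore $T^{-1}\log(r_{\max}/r_{\min})$, whatever the shape of the waveforms.
\end{ex}

The limit is a property of fully diagonal learning rates. In the idealized setting of Theorem~\ref{thm:exact}, one off-diagonal pair removes it.

\begin{prop}\label{prop:block}
Under the hypotheses of Theorem~\ref{thm:exact}, take equal gains $\gamma$ and $L=\gamma\diag\{P_{12},P_3,\dots,P_m\}\Psi$ in \eqref{eq:error}. Allow $P_{12}(t)$ to be any positive-definite $2\times2$ matrix. Then the supremum of $\lambda$ over $\gamma$ and the learning rates is infinite.
\end{prop}

\begin{proof}
See Appendix~\ref{app:exact}.
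\end{proof}

Since $\bar f$ grows when the regressor moves faster, one may try to accelerate the observer with fast inputs. For the rule \eqref{eq:LS} with given equal gains, this cannot work unless the dynamic range also grows.

\begin{prop}\label{prop:fixed}
Let Assumption~\ref{as:sign} hold. The least-squares diagonal observer with $\gamma_0=\dots=\gamma_m=\gamma$ and $\alpha_j=\alpha$ satisfies
\[
\lambda\le\frac\alpha2\,\frac{\varrho^2-1}{m-1}+\frac{\varrho^4(2\gamma+\alpha\varrho)^2}{16\,\gamma\,m(m-1)}.
\]
\end{prop}

\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

For fixed $\gamma>\alpha$ and $\varrho$, discarding the off-diagonal terms thus reduces the rate from at least $\alpha/2$ to $O(1/m)$ on every PE trajectory. With slow forgetting, $\alpha=O(1/m)$, the rate is $O(1/m^2)$.

\section{Application to biophysical neural networks}\label{sec:bio}

We use the conductance-based model of \cite{BOS}, with unit capacitance. A neuron that receives synapses of one type obeys
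\begin{equation}\label{eq:neuron}
\begin{split}
\dot v={}&-\sum_\ion\mu^\ion G^\ion(w)(v-\nu^\ion)-\mu^\leak(v-\nu^\leak)\\
&-\sum_k\mu_ks_k(v-\nu^\syn)+u_0,
\end{split}
\end{equation}
where $u_0$ is a continuous applied current. Each $G^\ion$ is a product of powers of intrinsic gates. These gates obey $\tau_i(v)\dot w_i=-w_i+\sigma_i(v)$, with sigmoidal $\sigma_i$ and $\tau_i\ge\tau_{\min}>0$. The synaptic gates obey
\begin{equation}\label{eq:synapse}
\begin{split}
\dot s_k&=a_\syn\sigma(v_k)(1-s_k)-b\,s_k,\\
\sigma(v)&=\big(1+e^{-(v-v_{1/2})/\kappa}\big)^{-1},
\end{split}
\end{equation}
where $v_k$ is the presynaptic voltage and $a_\syn,b,\kappa>0$. The unknown parameters are maximal conductances, and the regressor of $\mu_k$ is $-s_k(v-\nu^\syn)$.

\begin{assum}\label{as:bio}
All gates start in $(0,1)$. All voltages are bounded and continuously differentiable, with $|\dot v|,|\dot v_k|\le S$. The voltage $v$ stays at a distance of at least $\Delta>0$ from the Nernst potential of each estimated current.
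\end{assum}

Bounded voltages keep the gates away from zero, so Assumption~\ref{as:bio} implies Assumption~\ref{as:sign}. If $u_0$ is uniformly continuous, then so is $\dot\Phi$. We write
\[
\Omega:=S/\kappa.
\]

\begin{ex}
The two-neuron network simulated in \cite{BOS} has Nernst potentials $55$, $-77$ and $-80$~mV for the sodium, potassium and synaptic currents. Its leak current is $0.3(v+54.4)$, its synaptic conductances are at most $0.75$, and its applied currents lie in $[-2,5]$. At $v=-77$ we have $\dot v\ge6.78-2.25-2>0$, and at $v=55$ we have $\dot v\le-32.82+5<0$. The spiking voltages therefore stay in a compact subset of $(-77,55)$, and the distance condition holds for all three currents.
\end{ex}

\begin{cor}\label{cor:bio}
Consider any diagonal observer for \eqref{eq:neuron}--\eqref{eq:synapse} under Assumptions~\ref{as:gain} and~\ref{as:bio}.

(i) If the unknown parameters are $m$ synaptic conductances, then
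\begin{equation}\label{eq:biolimit}
\lambda\le\min\Big\{b,\ \frac\Omega{m-1}\Big\}.
\end{equation}
If also $\dot s_k(0)\le\Omega s_k(0)$ for all $k$, then \eqref{eq:volume} and \eqref{eq:mse} hold with $F(t)$ replaced by $(\Omega+b)t$.

(ii) If the $m$ unknown parameters also include ionic conductances, whose gating exponents sum to $N_g$, then
\[
\lambda\le\frac{\Omega+S/\Delta+N_g/\tau_{\min}}{m-1}.
\]
\end{cor}

\begin{proof}
See Appendix~\ref{app:bio}.
\end{proof}

In case (i), the driving force $v-\nu^\syn$ is common to all the regressors and does not affect $\bar f$. For given presynaptic activity, no stimulation of the postsynaptic cell that respects Assumption~\ref{as:bio} can raise the limit.

The learning rates in Theorem~\ref{thm:exact} are neither local nor causal. The rule \eqref{eq:LS} is both, and yet it approaches \eqref{eq:biolimit} on suitable inputs.

\begin{thm}\label{thm:LS}
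Fix $m\ge2$, the synaptic constants, and $S,\Delta>0$. Let the unknown parameters be $m$ synaptic conductances, and let $\lambda_0<\min\{b,\Omega/(m-1)\}$. Then there exist gains $\gamma_0=\dots=\gamma_m$ and $\alpha_1=\dots=\alpha_m$, and a trajectory that satisfies Assumption~\ref{as:bio}, for which the least-squares diagonal observer has $\lambda>\lambda_0$ for all $P_j(0)>0$. The trajectory has constant $v$ and smooth periodic presynaptic voltages.

Hence the supremum of the rate of this observer, over trajectories and gains satisfying Assumptions~\ref{as:gain} and~\ref{as:bio}, equals $\min\{b,\Omega/(m-1)\}$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:LS}.
\end{proof}

In this construction the synapses take turns: one rises while the other $m-1$ decay. The voltages can be imposed by bounded applied currents. Their range grows as $\lambda_0$ approaches the bound, so they are not meant to be physiological. The regressor is PE, and so the centralized observer reaches any prescribed rate on the same data.

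\section{Discussion}\label{sec:discussion}

For sign-definite currents and gains ordered as in Assumption~\ref{as:gain}, we have determined how far the speed of the observer of \cite{BOS} can be improved by changing its inputs, gains and learning rates. Apart from the gates, that observer has $3m+1$ states, and its time constant for synaptic conductances is at least $(m-1)/\Omega$. The product of size and time constant is therefore quadratic in $m$. The same estimate limits the use of the observer for detecting changes in heavily connected neurons: by Corollary~\ref{cor:bio}, the mean square error from an isotropic start cannot be halved before a time of order $m/(\Omega+b)$, for large $m$.

The bounds do not cover regressors that change sign, such as those of excitatory synapses during postsynaptic spikes. Nor do they cover learning rates that depend on the estimation error, or observers that high-pass filter the regressors. All comparisons are made without noise, and the gains used in Theorem~\ref{thm:exact} and Proposition~\ref{prop:block} can be very large. It remains open whether a causal rule with a few off-diagonal terms can break the limit with acceptable sensitivity to noise.

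\appendix

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

We first remove $e$ from \eqref{eq:error} by means of a Riccati equation. We then compare the cofactor matrix of $X$ with a running average of the regressor.

\textit{Step 1: reduction.} Let $\xi\in\R^m$ solve
\begin{equation}\label{eq:xi}
\dot\xi=\Phi-h\xi,\quad h:=\gamma_0+L^\T(\Psi-\xi),\quad\xi(0)=0.
\end{equation}
By variation of constants, $\xi>0$ for $t>0$ as long as the solution exists. The difference $\zeta=\Psi-\xi$ satisfies $\zeta(0)=0$ and
\[
\dot\zeta_j=-\gamma_j\zeta_j+\xi_jL^\T\zeta+(\gamma_0-\gamma_j)\xi_j.
\]
This system has a Metzler matrix and, by Assumption~\ref{as:gain}, nonnegative forcing. Hence $0\le\xi\le\Psi$, and $\xi$ exists for all time. From \eqref{eq:error} and \eqref{eq:xi},
\[
\tfrac d{dt}(e-\xi^\T x)=-h\,(e-\xi^\T x).
\]
So $e(0)=0$ implies $e=\xi^\T x$. Therefore $\dot X=-L\xi^\T X$ and $X(0)=I$.

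\textit{Step 2: the cofactor matrix.} Let $C=(\det X)X^{-\T}$. Then $\|C\|=\sigma_1\cdots\sigma_{m-1}$, and
\begin{equation}\label{eq:cof}
\dot C=BC,\qquad B:=\xi L^\T-(L^\T\xi)I.
\end{equation}
The matrix $B$ is Metzler, and $B\xi=0$.

\textit{Step 3: comparison.} By \eqref{eq:f}, every entry of $\varphi:=e^{-F}n$ is nonincreasing. Define
\[
W(t)=\|\Phi(t)\|\,e^{F(t)+\int_0^th},\qquad
\bar\varphi(t)=\frac{\int_0^tW\varphi\,d\tau}{\int_0^tW\,d\tau},
\]
with $\bar\varphi(0)=n(0)$. As a running weighted average of a nonincreasing function, $\bar\varphi$ satisfies $\bar\varphi\ge\varphi$ and $\dot{\bar\varphi}\le0$. Solving \eqref{eq:xi} gives $\xi(t)=e^{-\int_0^th}\int_0^tW\varphi\,d\tau$. Thus $\bar\varphi$ is a scalar multiple of $\xi$ for $t>0$, and $B\bar\varphi=0$.

The vector $\omega=Cn(0)$ now satisfies $\omega(0)=\bar\varphi(0)$ and
\[
\tfrac d{dt}(\omega-\bar\varphi)=B(\omega-\bar\varphi)-\dot{\bar\varphi}.
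\]
The forcing is nonnegative, so
\begin{equation}\label{eq:omega}
\omega\ge\bar\varphi\ge e^{-F}n>0.
\end{equation}
Hence $\|C\|\ge\|\omega\|\ge e^{-F}$, which is \eqref{eq:volume}.

It follows that $\|X\|\ge e^{-F/(m-1)}$. Some column of $X$ has the same upper exponential growth rate as $\|X\|$, and this gives \eqref{eq:limit}. Finally, $\mathbb E\|x(t)\|^2=m^{-1}\sum_i\sigma_i^2\,\mathbb E\|x(0)\|^2$. The inequality of arithmetic and geometric means, applied to $\sigma_1^2,\dots,\sigma_{m-1}^2$, gives \eqref{eq:mse}.

\textit{Proof of Remark~\ref{rmk:gain}.} Under \eqref{eq:LS}, the inverse $R_j=1/P_j$ obeys $\dot R_j=\alpha_j(\Psi_j^2-R_j)$. Thus $\gamma_j\Psi_j$ and $R_j$ are unit-gain low-pass filtered versions of $\Phi_j$ and $\Psi_j^2$. For any $\varrho_1>\varrho$ and all large $t$, we therefore have
\begin{equation}\label{eq:range}
0<\Phi_j/\Psi_j\le\varrho_1\gamma_j,\qquad\varrho_1^{-2}\le P_j\Psi_j^2\le\varrho_1^2.
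\end{equation}
The condition in the remark then gives a time $t_0>0$ after which $\frac12L^\T\Psi>\max_j(\gamma_j+\Phi_j/\Psi_j)$.

Start \eqref{eq:xi} from $\xi(t_0)=0$. Suppose that there is a first time at which $\xi_j=\Psi_j/2$ for some $j$. At that time $h\ge\frac12L^\T\Psi$, and so
\[
\tfrac d{dt}\big(\tfrac12\Psi_j-\xi_j\big)=\tfrac12\Psi_j\big(h-\gamma_j-\Phi_j/\Psi_j\big)>0,
\]
a contradiction. Hence $\xi$ exists for all $t\ge t_0$. Assumption~\ref{as:gain} was used only to ensure this existence, so the rest of the proof applies to the solutions with $e(t_0)=0$.

\subsection{Proofs of Theorem~\ref{thm:exact} and Proposition~\ref{prop:block}}\label{app:exact}

The construction alternates long phases that contract volume as fast as possible with short phases that rotate the error. Put $d=m-1$, fix $\eps>0$, and give all the gains a common value $\gamma$. On $[0,1)$, take $P_j=1$. From now on, $t\ge1$.

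\textit{Step 1: a moving frame.} Since $\dot\Phi$ is bounded and uniformly continuous, $\gamma\Psi\to\Phi$ and $\gamma\dot\Psi\to\dot\Phi$ uniformly on $t\ge1$ as $\gamma\to\infty$. Fix $\gamma>\sup f$ so large that $q:=\Psi/\|\Psi\|$ satisfies
\[
\max_j\frac{\dot q_j}{q_j}\ge f-\eps,\qquad q_j\ge\delta,\qquad\int_t^{t+T}qq^\T d\tau\succeq\delta_1I
\]
for some $\delta,\delta_1,T>0$. Both $\dot q$ and $\ddot q$ are bounded.

Let $E\in\R^{m\times d}$ solve $\dot E=-q\dot q^\T E$, where the columns of $E(1)$ are an orthonormal basis of $q(1)^\perp$. Differentiation shows that $q^\T E=0$ and $E^\T E=I$ at all times. With $c:=E^\T\dot q$, we have $\dot q=Ec$ and $\dot E=-qc^\T$. Both $c$ and $\dot c=E^\T\ddot q$ are bounded.

Call a bounded piecewise continuous function $k(t)\in\R^d$ \emph{admissible} if $q+Ek>0$. For such a $k$ and a constant $K\ge1$, the choice
\[
L=K(q+Ek)/\|\Psi\|
\]
corresponds to bounded positive learning rates $P_j=L_j/(\gamma\Psi_j)$. In the coordinates $y=E^\T x$ and $\eta=q^\T x$, the system $\dot x=-L\Psi^\T x$ reads
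\begin{equation}\label{eq:yeta}
\dot y=-(c+Kk)\eta,\qquad\dot\eta=c^\T y-K\eta.
\end{equation}
Its formal limit as $K\to\infty$ is
\begin{equation}\label{eq:reduced}
\dot y=-kc^\T y,
\end{equation}
whose transition matrix we denote by $Y$. Steps 2--4 construct an admissible $k$ and a constant $M$ such that
\begin{equation}\label{eq:Y}
\|Y(t,s)\|\le Me^{-\int_s^t\beta},\qquad\beta:=f/d-4\eps,
\end{equation}
for all $t\ge s\ge1$.

\textit{Step 2: contracting volume.} Let $\pi(t)$ be the probability vector with entries proportional to $\exp(\eps^{-1}(\log m)\,\dot q_j/q_j)$. Its entropy is at most $\log m$, so $\sum_j\pi_j\dot q_j/q_j\ge\max_j\dot q_j/q_j-\eps$. Put $l_j=\pi_j/q_j$. Since $q^\T l=1$, we have $l=q+Ek$ with $k=E^\T l$, and this $k$ is admissible. It satisfies $c^\T k=\dot q^\T l\ge f-2\eps$. By Liouville's formula, this choice gives
\begin{equation}\label{eq:det}
0<\det Y(t,s)\le e^{-\int_s^t(f-2\eps)}.
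\end{equation}

\textit{Step 3: producing rotations.} Let $G_t=\int_t^{t+T}cc^\T d\tau$, and let $y_0$ be a unit vector. For $\tau\in[t,t+T]$,
\begin{align*}
|q(\tau)^\T E(t)y_0|^2&=|q(\tau)^\T(E(t)-E(\tau))y_0|^2\\
&\le T\,y_0^\T G_ty_0,
\end{align*}
by $\dot E=-qc^\T$ and the Cauchy--Schwarz inequality. Integrating in $\tau$ gives $G_t\succeq\delta_1T^{-2}I$.

Given a matrix $Q$ near $I$, define on $[t,t+T]$
\begin{align*}
Z(\tau)&=I+(Q^{-1}-I)G_t^{-1}\int_t^\tau cc^\T ds,\\
k(\tau)&=Z(\tau)^{-1}(Q^{-1}-I)G_t^{-1}c(\tau).
\end{align*}
There is a $\delta_2>0$, independent of $t$, such that $\|Q-I\|\le\delta_2$ makes $Z$ invertible and $\|k\|\le\delta/2$. This $k$ is admissible. Since $\dot Z=Zkc^\T$, the matrix $Z^{-1}$ solves \eqref{eq:reduced}, and $Y(t+T,t)=Q$.

For any positive integer $N_0$, every element of $SO(d)$ is the $N_0$th power of a rotation through angles of at most $\pi/N_0$. Fix $N_0\ge\pi/\delta_2$. Then every element of $SO(d)$ is a transition matrix of \eqref{eq:reduced}, with $\|k\|\le\delta/2$, on any prescribed interval of length $H_0:=N_0T$.

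\textit{Step 4: sharing the contraction.} We use the geometric mean decomposition \cite{JHL} in the following form. A real $d\times d$ matrix $A$ with $\det A=D^d$ and $D>0$ can be written as
\[
A=D\,UNV^\T,\qquad U,V\in SO(d),
\]
with $N$ unit upper triangular. This is trivial for $d=1$. For $d>1$, the number $D$ lies between the extreme singular values of $A$, so $\|Ay_0\|=D$ for some unit vector $y_0$. Complete $y_0$ and $Ay_0/D$ to positively oriented orthonormal bases. In these bases, $A$ is block upper triangular with diagonal blocks $D$ and $A'$, where $\det A'=D^{d-1}$, and induction applies to $A'$.

Choose $H>H_0\sup f/\eps$, and let $t_i=1+i(H+H_0)$. On $[t_i,t_i+H]$ use the control of Step 2, and decompose its transition matrix as $D_iU_iN_iV_i^\T$. On $[t_i+H,t_{i+1}]$ use Step 3 to produce the rotation $V_{i+1}U_i^\T$. For $i'>i$, we obtain
\[
Y(t_{i'},t_i)=D_{i'-1}\cdots D_i\;V_{i'}N_{i'-1}\cdots N_iV_i^\T.
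\]
The matrices $N_i$ are uniformly bounded, because $kc^\T$ is bounded. A product of $d$ strictly upper triangular matrices vanishes, so $\|N_{i'-1}\cdots N_i\|=O((i'-i)^{d-1})$. By \eqref{eq:det} and the choice of $H$,
\[
\log D_i\le-\int_{t_i}^{t_{i+1}}(f/d-3\eps)\,d\tau.
\]
One more $\eps$ absorbs the polynomial factor, and $M$ absorbs the incomplete cycles at either end. This proves \eqref{eq:Y}.

\textit{Step 5: finite gain.} Let $\zeta=K\eta-c^\T y$. Then \eqref{eq:yeta} becomes
\begin{align*}
\dot y&=-(k+c/K)(c^\T y+\zeta),\\
\dot\zeta&=-K\zeta-\dot c^\T y-c^\T\dot y.
\end{align*}
For a constant $C_0$ that does not depend on $K$, we have
\begin{align*}
\|\dot y+kc^\T y\|&\le C_0(|\zeta|+\|y\|/K),\\
|\dot\zeta+K\zeta|&\le C_0(|\zeta|+\|y\|).
\end{align*}
Introduce the time-dependent norm
\[
|y|_t=\sup_{\tau\ge t}e^{\int_t^\tau\beta}\|Y(\tau,t)y\|.
\]
It lies between $\|y\|$ and $M\|y\|$, and $e^{\int_1^t\beta}|y(t)|_t$ is nonincreasing along solutions of \eqref{eq:reduced}. Along solutions of \eqref{eq:yeta}, the locally Lipschitz function $\mathcal V=|y|_t+K^{-1/2}|\zeta|$ therefore satisfies, almost everywhere,
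\begin{align*}
\dot{\mathcal V}\le{}&-\beta|y|_t+MC_0(|\zeta|+\|y\|/K)\\
&-K^{1/2}|\zeta|+C_0K^{-1/2}(|\zeta|+\|y\|).
\end{align*}
Since $\beta$ is bounded, the right side is at most $-(\beta-\eps)\mathcal V$ for large $K$. Fix such a $K$. The transition matrix of $\dot x=-L\Psi^\T x$ from $s$ to $t$ is then bounded by a constant times $\exp(-\int_s^t(f/d-5\eps))$.

The forcing $Lz$ in \eqref{eq:equal} is $O(e^{-\gamma t})$, with $\gamma>\sup f$. By variation of constants, $x$ and $e=z+\Psi^\T x$ are $O(e^{-F(t)/d+5\eps t})$. Hence $\lambda\ge\bar f/d-5\eps$. Together with Theorem~\ref{thm:limit}, this proves Theorem~\ref{thm:exact}.

\textit{Proof of Proposition~\ref{prop:block}.} Fix a constant $\beta>0$, and take $\gamma>\beta$ in Step 1. Let $J=\col(q_2,-q_1,0,\dots,0)$. In Step 2, use
\[
l=q+K_1(J^\T\dot q)J,\qquad K_1>0.
\]
Then $q^\T l=1$ and $c^\T k=K_1(J^\T\dot q)^2$. This $l$ is realizable with the enlarged learning rates. Indeed, $l_j>0$ for $j\ge3$, and $l_1q_1+l_2q_2>0$. For $p,p'\in\R^2$ with $p^\T p'>0$, the matrix
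\[
\frac{p'p'^\T}{p^\T p'}+I-\frac{pp^\T}{\|p\|^2}
\]
is positive definite and maps $p$ to $p'$.

Let $r=q_1/q_2$, so that $J^\T\dot q=q_2^2\dot r$. Applying PE to the vector $\col(1,-r(t),0,\dots,0)$ gives
\[
\delta_1\le\int_t^{t+T}(r(\tau)-r(t))^2d\tau\le T^2\int_t^{t+T}\dot r^2d\tau.
\]
Hence $\int_t^{t+T}c^\T k\,d\tau\ge K_1\delta^4\delta_1/T^2$. With $H=H_0$ and $K_1$ large, Step 4 gives the bound in \eqref{eq:Y} for the chosen constant $\beta$. Step 5 then gives $\lambda\ge\beta-\eps$.

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

With equal gains, \eqref{eq:xi} has the solution $\xi=\Psi$. For $t\ge1$, define
\[
p_j=P_j\Psi_j^2,\quad\Sigma=\sum_jp_j,\quad\pi_j=\frac{p_j}\Sigma,\quad r_j=\frac{\dot\Psi_j}{\Psi_j}.
\]
Let $y_j=\omega_j/\Psi_j$, which is positive by \eqref{eq:omega}, and let $\bar y=\sum_j\pi_jy_j$. Equation \eqref{eq:cof} gives
\[
\dot y_j=\gamma\Sigma(\bar y-y_j)-r_jy_j.
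\]
Put $\mathcal H=\sum_j\pi_j\log y_j$ and $\vartheta_j=\log(y_j/\bar y)$. Using $\sum_j\pi_je^{\vartheta_j}=1$ and $\sum_j\dot\pi_j=0$, we find
\begin{align*}
\dot{\mathcal H}&=\gamma\Sigma\sum_j\pi_j(2\cosh\vartheta_j-2)+\sum_j(\dot\pi_j\vartheta_j-\pi_jr_j)\\
&\ge-\frac1{4\gamma\Sigma}\sum_j\frac{\dot\pi_j^2}{\pi_j}-\sum_j\pi_jr_j.
\end{align*}
The inequality follows from $2\cosh\vartheta-2\ge\vartheta^2$ by completing the square.

By \eqref{eq:LS}, $\dot p_j/p_j=2r_j+\alpha(1-p_j)$. Therefore
\[
\sum_j\pi_jr_j=\frac12\frac d{dt}\log\Sigma+\frac\alpha2\Big(\sum_j\pi_jp_j-1\Big).
\]
The sum $\sum_j\dot\pi_j^2/\pi_j$ is the variance of $\dot p_j/p_j$ under $\pi$, which equals the variance of $2\Phi_j/\Psi_j-\alpha p_j$. For large $t$, \eqref{eq:range} places these numbers in an interval of length $\varrho_1(2\gamma+\alpha\varrho_1)$. Their variance is at most a quarter of the square of that length. Also, $\Sigma\ge m\varrho_1^{-2}$ and $\sum_j\pi_jp_j\le\varrho_1^2$. Since $\log\Sigma$ is bounded,
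\[
\liminf_{t\to\infty}\frac{\mathcal H}t\ge-\frac\alpha2(\varrho_1^2-1)-\frac{\varrho_1^4(2\gamma+\alpha\varrho_1)^2}{16\gamma m}.
\]
Finally, $\mathcal H\le\log\|\omega\|+O(1)\le(m-1)\log\|X\|+O(1)$. Letting $\varrho_1\downarrow\varrho$ completes the proof.

\subsection{Proof of Corollary~\ref{cor:bio}}\label{app:bio}

Let $r_k=\dot s_k/s_k$, so that $r_k+b=a_\syn\sigma(v_k)(1-s_k)/s_k>0$. Logarithmic differentiation gives
\begin{equation}\label{eq:r}
\frac{\dot r_k}{r_k+b}=(1-\sigma(v_k))\frac{\dot v_k}\kappa-\frac{r_k}{1-s_k}.
\end{equation}
Whenever $r_k\ge0$, we thus have $\dot r_k\le(r_k+b)(\Omega-r_k)$. It follows that $\limsup r_k\le\Omega$, and that $r_k\le\Omega$ at all times if this holds initially.

In case (i), $n=s/\|s\|$. Hence $\bar f$ is the lower time average of $\max_kr_k$, which is at most $\Omega$. We also have $\max_kr_k\le\sum_kr_k+(m-1)b$. Each $r_k$ has zero time average, because $\log s_k$ is bounded. So $\bar f\le(m-1)b$, and \eqref{eq:biolimit} follows from Theorem~\ref{thm:limit}. For the last claim, $f=\max_kr_k-\sum_kn_k^2r_k\le\Omega+b$.

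In case (ii), each intrinsic gate satisfies $\dot w_i/w_i\ge-1/\tau_{\min}$, and $\dot w_i/w_i$ has zero time average. Its positive part therefore has upper time average at most $1/\tau_{\min}$. The logarithmic derivative of each driving force is at most $S/\Delta$. Inserting these bounds in \eqref{eq:fbar} gives $\bar f\le\Omega+S/\Delta+N_g/\tau_{\min}$.

\subsection{Proof of Theorem~\ref{thm:LS}}\label{app:LS}

We first prescribe the filtered regressors, and then solve for the voltages that generate them. Choose $\lambda_1>0$ with $\lambda_0<\lambda_1<\min\{b,\Omega/(m-1)\}$. Set $\gamma_0=\dots=\gamma_m=\gamma=2b$ and $\alpha_j=2\lambda_1$.

\textit{Step 1: the filtered regressors.} Let $\chi(t)$ be the probability vector with entries proportional to
\[
\exp\big(A\cos(2\pi(t/H-j/m))\big),\qquad j=1,\dots,m.
\]
It is smooth, positive and $H$-periodic. By symmetry, each $\chi_j$ has mean $1/m$. As $A\to\infty$, $\chi(t)$ tends to a vertex of the simplex for almost every $t$. We can thus fix $A$, independently of $H$, so that the mean $\eps$ of $(1-\|\chi\|^2)^{1/2}$ satisfies $\lambda_1(1-m\eps)>\lambda_0$.

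For $\eps_1>0$, define the positive $H$-periodic functions
\begin{align*}
R_j^*&=\eps_1^2\exp\Big(2\lambda_1\int_0^t(m\chi_j-1)\,d\tau\Big),\\
\psi_j&=(m\chi_jR_j^*)^{1/2}.
\end{align*}
They satisfy $\dot R_j^*=2\lambda_1(\psi_j^2-R_j^*)$.

\textit{Step 2: the voltages.} Hold $v=\nu^\syn+\Delta$, and put
\[
s_j=(\dot\psi_j+\gamma\psi_j)/\Delta.
\]
Up to a common sign, the regressors are then $\dot\psi_j+\gamma\psi_j$. As $H\to\infty$, we have $\dot\psi_j/\psi_j=\lambda_1(m\chi_j-1)+O(1/H)$, and the first two derivatives of this ratio are $O(1/H)$. These estimates are uniform in $t$ and $\eps_1$. Since $\gamma>\lambda_1$, for large $H$ we obtain $s_j>0$ and
\[
r_j:=\frac{\dot s_j}{s_j}=\lambda_1(m\chi_j-1)+O(1/H),\quad\dot r_j=O(1/H).
\]
Recall that $\lambda_1<b$ and $|\lambda_1(m\chi_j-1)|\le(m-1)\lambda_1<\Omega$. We can therefore fix $H$ so that, for all $t$ and $j$,
\[
b+r_j>0,\qquad|r_j|+\frac{|\dot r_j|}{b+r_j}<\Omega.
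\]
For small $\eps_1$, we have $s_j<1$, and the equation
\[
\sigma(v_j)=\frac{s_j(b+r_j)}{a_\syn(1-s_j)}
\]
defines a smooth periodic voltage $v_j$ for which \eqref{eq:synapse} holds. As $\eps_1\to0$, both $s_j$ and $\sigma(v_j)$ tend to zero uniformly. By \eqref{eq:r}, $\dot v_j/\kappa$ then tends uniformly to $r_j+\dot r_j/(b+r_j)$. So $|\dot v_j|\le S$ for small $\eps_1$, and Assumption~\ref{as:bio} holds.

\textit{Step 3: the rate.} The differences $\Psi_j-\psi_j$ and $1/P_j-R_j^*$ decay exponentially. Consider first the limiting system $\dot x=-\gamma(R^*)^{-1}\psi\psi^\T x$, where $R^*=\diag\{R_j^*\}$. With $y=(R^*)^{1/2}x$ and entrywise square roots of $\chi$, it reads
\[
\dot y=\big(-\lambda_1I+m\lambda_1\diag\{\chi_j\}-m\gamma\sqrt\chi\sqrt\chi^{\,\T}\big)y.
\]
The matrix $\diag\{\chi_j\}-\sqrt\chi\sqrt\chi^{\,\T}$ has zero diagonal and Frobenius norm $(1-\|\chi\|^2)^{1/2}$. Since $\gamma\ge\lambda_1$,
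\[
\tfrac d{dt}\log\|y\|\le-\lambda_1+m\lambda_1(1-\|\chi\|^2)^{1/2}.
\]
The limiting system is thus uniformly exponentially stable with rate $\lambda_1(1-m\eps)$. In particular, no nonzero constant vector is orthogonal to $\psi(t)$ for all $t$, so the periodic regressor is PE.

The matrix $L\Psi^\T$ in \eqref{eq:equal} differs from its limit by an integrable term, which leaves this rate intact by Gronwall's inequality. The forcing $Lz$ decays at the faster rate $\gamma$. Hence $\lambda\ge\lambda_1(1-m\eps)>\lambda_0$. The last statement of the theorem follows from Corollary~\ref{cor:bio}.

\end{document}
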